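# How Many Random Labels Can a Layer of Neurons Store?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study models that read a $d$-dimensional input through $K$ trained linear forms followed by an arbitrary readout, and ask how well they fit random labels on Gaussian inputs. Counting the weight matrices that differ at a given resolution yields one upper bound per resolution. We show that these bounds, taken together, are nearly exact. For $\alpha$ samples per weight and $d\to\infty$, we prove that (i) every joint law of labels and preactivations that training can produce satisfies an explicit family of entropy inequalities, (ii) every law satisfying them is produced by some weights, up to a fraction $1/(2\sqrt\alpha)$ of the samples, and (iii) an attention head with $K$ trained keys and a fixed output margin stores $(\frac12+o(1))\log_2\ln K$ labels per weight, as do nearest-prototype classifiers and oblique decision trees. None of these results restricts the norm or the precision of the weights.

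## 1 Introduction

A single neuron stores two random labels per weight (Cover, 1965). With several neurons the problem is no longer convex, and it has been studied one architecture at a time, mostly through replica computations. Montanari and Zhou (2022) posed it in general form: which joint distributions of labels and $K$-dimensional projections can be obtained from a Gaussian sample by choosing the projection? The answer determines the best training error of every model built on $K$ linear forms.

We answer this question for random labels, up to an error that vanishes as the number $\alpha$ of samples per weight grows:

- We give a necessary condition. At every resolution, the information visible in the blurred projections is at most the information needed to describe the blurred weights.
- We show that this condition is also sufficient, up to a fraction $1/(2\sqrt\alpha)$ of the samples. This error depends neither on $K$ nor on the target distribution, which may be singular.
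- We determine the storage capacity of attention heads, nearest-prototype classifiers and oblique decision trees to leading order. It is $\frac12\log_2\ln K$ labels per weight, exponentially below the order $\log K$ given by counting sign patterns.

Section 3 defines resolutions, Section 4 proves the characterization, and Section 5 applies it. The main step in the application is a reverse isoperimetric inequality that holds for every softmax layer.

**Remark 1.1 (Scope).** We let $d\to\infty$ first, with $K$ fixed. The characterization is informative when $\alpha$ is large, and it does not give exact thresholds at bounded $\alpha$. Our results concern the existence of weights and provide no efficient algorithm.

### 1.1 Related Works

**Projections of Gaussian Samples.** The problem goes back to Diaconis and Freedman (1984) and Bickel et al. (2018). The closest work is Montanari and Zhou (2022). Their outer bound places the feasible laws near a Kullback–Leibler ball, at an isotropic scale. Their inner bounds are explicit for centered laws of finite $\chi^2$ divergence. For $K=1$, the two agree up to a logarithmic factor when the $\chi^2$ and Kullback–Leibler divergences are comparable. Montanari and Zhou (2024) conjecture a Parisi-type formula and study what algorithms achieve. Our two conditions apply to all laws and differ by at most half a nat per weight.

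**Storage Capacity.** For threshold networks with $K$ hidden units, the classical bounds are $\Omega(1)$ labels per weight (Baum, 1988) and $O(\log K)$ (Mitchison and Durbin, 1989). Recent work includes replica predictions for general activations (Nishiyama and Ohzeki, 2024) and upper bounds for treelike networks (Stojnic, 2023). Rubin et al. (2010) predicted a doubly logarithmic capacity for the tempotron, in which one weight vector is applied at many times.

**Prototypes and Attention.** Classifiers with $K$ prototypes have VC dimension $O(Kd\log K)$ (see Anthony, 2026), and polytopes already attain this order (Csikós et al., 2019). Meyer et al. (2025) bound what a prompt can memorize in terms of its norm and a precision parameter. Nazarov showed that a polytope with $K$ facets has Gaussian surface area $O(\sqrt{\ln K})$ (see Klivans et al., 2008). That bound fails for partitions into $K$ cells, and Proposition 5.2 recovers it by changing the shape of the noise.

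**Planted Models.** Passing from a planted to a random instance is a standard strategy (Achlioptas and Coja-Oghlan, 2008). Proposition 4.4 is one half of a replica-symmetric formula, like those of Aubin et al. (2018) and Barbier et al. (2019), for a model in which the inputs are also tilted. We prove it directly, using the cavity scheme of Aizenman et al. (2003) and the pinning idea of Montanari (2008). These two tools were combined for inference problems by Coja-Oghlan et al. (2018) and Lelarge and Miolane (2019).

### 1.2 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\preceq$ for the semidefinite order, and $\sigma$ for the softmax function. A *frame* is a matrix $U\in\mathbb R^{K\times d}$ with $UU^\top=I$. The letter $C$ denotes absolute constants. We often use the Donsker–Varadhan formula
$$\mathrm{KL}(P\|P')=\sup_{\phi\text{ bounded}}\big[\mathbb E_P\phi-\ln\mathbb E_{P'}e^\phi\big].\tag{1}$$

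## 2 The Architectures

### 2.1 General Readouts

**Definition 2.1 (Random Sample).** Fix a law $\mu$ on a finite label set $\mathcal Y$. A sample at *load* $\alpha>0$ consists of $N=\lfloor\alpha Kd\rfloor$ independent pairs $(y_i,x_i)\sim\mu\otimes\mathcal N(0,I_d)$.

For $d\ge K$, any weight matrix in $\mathbb R^{K\times d}$ factors as $AU$ with $U$ a frame. We treat $A$ as part of the readout.

**Definition 2.2 (Training Score).** A *score* is a function $\ell:\mathcal Y\times\mathbb R^K\to[0,1]$, which encodes the readout and the loss. Its optimal value is
$$\mathrm{OPT}_d(\ell)=\sup_U\mathbb E_{\hat P_U}\ell,\qquad\text{where}\quad\hat P_U=\frac1N\sum_{i=1}^N\delta_{(y_i,Ux_i)}.$$

If $U$ is chosen without seeing the sample, $\hat P_U$ converges to $\nu=\mu\otimes\mathcal N(0,I_K)$.

### 2.2 Attention, Prototypes and Trees

Here and in Section 5, labels are uniform on $\{\pm1\}$.

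**Definition 2.3 (Attention Head).** A head with keys $W\in\mathbb R^{K\times d}$, biases $b\in\mathbb R^K$ and values $v\in[-1,1]^K$ computes $F(x)=\langle v,\sigma(Wx+b)\rangle$. It *stores* the sample with margin $\kappa$ if $y_iF(x_i)\ge\kappa$ for all $i$.

**Definition 2.4 (Hard Classifiers).** A *winner-take-all* classifier outputs a label attached to the largest coordinate of $Wx+b$. A *nearest-prototype* classifier outputs the label of the closest of $K$ points. An *oblique tree* is a decision tree with affine tests and at most $K$ leaves. Each stores the sample if it labels all $x_i$ correctly, with no ties.

**Lemma 2.5.** Let $d\ge K$. A sample stored by an oblique tree is stored by a winner-take-all classifier. Winner-take-all and nearest-prototype classifiers store the same samples, and heads store these with any margin $\kappa<1$.

*Proof.* Give each leaf the sum of the tests on its path, signed according to the branch taken and weighted by $s^{\mathrm{depth}}$. For small $s>0$, the leaf reached by $x_i$ has the largest sum.

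Nearest-prototype rules are winner-take-all rules. Conversely, perturb $W$ to have independent rows $w_k$, solve $Wo=-b$, and take the prototypes $o+sw_k$ with $s$ small.

Finally, multiplying $(W,b)$ by a large constant gives a head with margin close to $1$. ∎

## 3 Viewing the Weights at a Finite Resolution

We blur the preactivations with Gaussian noise, whose size may depend on the direction.

**Definition 3.1 (Visible Information).** A *resolution* is a symmetric $K\times K$ matrix with $0\preceq Q\prec I$. Let $P$ be a law on $\mathcal Y\times\mathbb R^K$. For $(y,z)\sim P$ and an independent $g\sim\mathcal N(0,I_K)$, let $P_Q$ be the law of $(y,\,Q^{1/2}z+(I-Q)^{1/2}g)$. We set
$$D_Q(P)=\mathrm{KL}(P_Q\|\nu),\qquad T_Q\phi(y,z)=\mathbb E_g\,\phi\big(y,Q^{1/2}z+(I-Q)^{1/2}g\big).$$

The operator $T_Q$ is self-adjoint on $L^2(\nu)$. Thus if $P$ has density $h$ with respect to $\nu$, then $P_Q$ has density $T_Qh$. Also $(P_{sI})_Q=P_{sQ}$ for $0<s<1$.

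**Definition 3.2 (Cost of a Resolution).** We set
$$R(Q)=-\frac1{2K}\ln\det(I-Q),\qquad R_0(Q)=R(Q)-\frac{\operatorname{tr}Q}{2K}.$$

Note that $0\le R-R_0\le\frac12$.

**Remark 3.3.** Up to a change of coordinates, the resolution $Q=(I+\Sigma)^{-1}$ adds noise of covariance $\Sigma$ to $z$. For $\Sigma=\varepsilon^2I$ we get $e^{KdR(Q)}=(1+\varepsilon^{-2})^{Kd/2}$. So $R(Q)$ plays the role of a log-packing number per weight.

## 4 The Distributions that are Feasible for a Layer

**Definition 4.1 (Feasible Law).** A law $P$ is *feasible* at load $\alpha$ if there are frames $U_d$, depending on the sample and on extra randomness, such that $\hat P_{U_d}\to P$ weakly, in probability. It is *$\eta$-feasible* if this holds after replacing at most $(\eta+o(1))N$ samples in expectation.

The first notion is that of Montanari and Zhou (2022), and it coincides with $0$-feasibility. We compare it with the set
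$$\mathcal S_\alpha=\{P:\ \alpha D_Q(P)\le R(Q)\text{ for every resolution }Q\}.$$

- In Section 4.1, we show that every feasible law lies in $\mathcal S_\alpha$.
- In Section 4.2, we show that every law in $\mathcal S_\alpha$ is $\frac1{2\sqrt\alpha}$-feasible.

### 4.1 Every Resolution Gives an Obstruction

The following bound is proved in Appendix A.

**Proposition 4.2.** Fix $K$, $\alpha$ and $\delta\in(0,1)$. There is $c>0$ such that, for large $d$, the following holds with probability at least $1-e^{-cd}$. For all frames $U$, all resolutions $Q\preceq(1-\delta)I$ and all measurable $\phi$ with $|\phi|\le1/\delta$,
$$\mathbb E_{\hat P_U}T_Q\phi\le\ln\mathbb E_\nu e^\phi+\frac{R(Q)}\alpha+\delta.$$
On the same event, $\sup_U\mathbb E_{\hat P_U}|z|^2$ is bounded by a function of $K$ and $\alpha$.

**Theorem 4.3.** Almost surely, every sequence $\hat P_{U_d}$ is tight and has all its limit points in $\mathcal S_\alpha$. In particular, every feasible law lies in $\mathcal S_\alpha$.

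*Proof.* Apply Proposition 4.2 and the Borel–Cantelli lemma for each $\delta=1/j$. The second-moment bound gives tightness. Since $T_Q\phi$ is bounded and continuous, any limit point $P$ satisfies $\mathbb E_{P_Q}\phi\le\ln\mathbb E_\nu e^\phi+R(Q)/\alpha$ for all $Q$ and all bounded $\phi$. Conclude with (1). ∎

### 4.2 A Converse via the Planted Model

Suppose that $P$ has density $h$ with respect to $\nu$. The *planted sample* is obtained by drawing a uniform frame $U$, and then $N$ independent pairs with density $h(y,Ux)$ with respect to $\mu\otimes\mathcal N(0,I_d)$. Let $\mathbb P_d$ be its law, with $U$ averaged out. Let $\mathbb Q_d$ be the law of the sample of Definition 2.1. For $\Delta\ge0$, consider the condition
$$\alpha D_Q(P)\le R_0(Q)+\Delta\quad\text{for every resolution }Q.\tag{2}$$

**Proposition 4.4.** If $h$ is bounded and Lipschitz and (2) holds, then
$$\limsup_{d\to\infty}\frac{\mathrm{KL}(\mathbb P_d\|\mathbb Q_d)}{Kd}\le\Delta.$$

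The proof is in Appendix B.

**Theorem 4.5.** Every law satisfying (2) is $\sqrt{\Delta/(2\alpha)}$-feasible. In particular, every $P\in\mathcal S_\alpha$ is $\frac1{2\sqrt\alpha}$-feasible, and $P$ is feasible if $\alpha D_Q(P)\le R_0(Q)$ for all $Q$.

*Proof.* First assume that $P$ has a bounded Lipschitz density. We use the inequality of Marton (1986): if $\mathbb Q$ is a product of $N$ laws, then any $\mathbb P$ can be coupled with it so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$.

By Proposition 4.4, we can therefore turn the random sample into a planted one by replacing a fraction $\sqrt{\Delta/(2\alpha)}+o(1)$ of it. Draw $U$ from its conditional law given the planted sample. The planted pairs $(y_i,Ux_i)$ are then independent with law $P$, which proves the claim.

For general $P$, fix $s\in(0,1)$. Let $P'$ be $P$ conditioned on $z$ lying in a ball of mass $\beta$, and let $P''=P'_{sI}$. Then $P''$ has a bounded Lipschitz density, because it is a mixture of Gaussians with covariance $(1-s)I$ and bounded means.

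Revealing the component of a mixture raises the average divergence by at most the entropy of the mixing weights. With $h_2$ the binary entropy, this gives
$$D_Q(P'')=D_{sQ}(P')\le\frac{D_{sQ}(P)+h_2(\beta)}\beta.$$
By (2), $D_{sQ}(P)$ is bounded uniformly in $Q$. Also $R_0(sQ)\le R_0(Q)$. Hence $P''$ satisfies (2) with a constant that tends to $\Delta$ as $\beta\to1$. Since $P''\to P$ weakly as $\beta\to1$ and then $s\to1$, a diagonal argument concludes.

The special cases are $\Delta=\frac12$ and $\Delta=0$. ∎

**Corollary 4.6.** For every $K$, every $\alpha$ and every continuous score $\ell$,
$$\sup_{P\in\mathcal S_\alpha}\mathbb E_P\ell-\frac1{2\sqrt\alpha}\ \le\ \liminf_{d\to\infty}\mathbb E\,\mathrm{OPT}_d(\ell)\ \le\ \limsup_{d\to\infty}\mathbb E\,\mathrm{OPT}_d(\ell)\ \le\ \sup_{P\in\mathcal S_\alpha}\mathbb E_P\ell.$$

*Proof.* The upper bound follows from Theorem 4.3. If $P$ is $\eta$-feasible and $\ell$ is lower semicontinuous, the portmanteau theorem gives
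$$\liminf_{d\to\infty}\mathbb E\,\mathrm{OPT}_d(\ell)\ge\mathbb E_P\ell-\eta.\tag{3}$$
Combine this with Theorem 4.5. ∎

## 5 The Capacity of an Attention Head

**Theorem 5.1.** There are absolute constants $C$ and $K_0$ such that the following holds for $K\ge K_0$ and $\kappa\in(0,1)$.

(a) If $\alpha\le\frac12\log_2\ln K-C\ln\ln\ln K$, then an oblique tree stores the sample with probability tending to $1$.

(b) If $\alpha\ge\frac12\log_2\ln K+C\ln\ln\ln K+C\ln\frac1\kappa$, then the probability that some head stores the sample with margin $\kappa$ decays exponentially in $d$.

By Lemma 2.5, the three hard classifiers, and heads with any fixed margin, therefore all store $\frac12\log_2\ln K+O(\ln\ln\ln K)$ labels per weight.

### 5.1 The Upper Bound

After subtracting the last logit, the attention weights of a head are $p(Ux)$, where $U$ is a frame and
$$p(z)=\sigma\big((Az+b,\,0)\big),\qquad A\in\mathbb R^{(K-1)\times K},\quad b\in\mathbb R^{K-1}.$$
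We need a cheap resolution at which $p$ is stable. Isotropic noise does not suffice: a head whose cells are $K$ parallel slabs only tolerates noise of size $1/K$, which costs $\ln K$ per weight. The next result shows that noise of a suitable shape always does much better.

**Proposition 5.2 (Reverse Isoperimetry for Softmax).** For all $A$, $b$ and $\varepsilon\in(0,1]$, there is $0\prec\Gamma\preceq I$ such that, with $Z\sim\mathcal N(0,I+(1+\varepsilon)\Gamma)$,
$$\sum_{k=1}^K\mathbb E\,|\Gamma^{1/2}\nabla p_k(Z)|\le2\varepsilon\qquad\text{and}\qquad\det\Gamma^{-1/2}\le\Big(2+\frac{\sqrt{2\ln K}}\varepsilon\Big)^K.$$

Training can place sample points next to cell boundaries, so stability on average is not enough. The following lemma gives a test that is valid at every point. Both results are proved in Appendix C.

**Lemma 5.3.** Let $\Gamma$ be as above, $v\in[-1,1]^K$ and $\xi\sim\mathcal N(0,\varepsilon\Gamma)$. There is a measurable set $\mathcal E\subset\{\pm1\}\times\mathbb R^K$ with two properties.

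1. If $y\langle v,p(z)\rangle\ge\kappa$, then $\Pr[(y,z+\xi)\notin\mathcal E]\le64\varepsilon/\kappa$.
2. If $(y,z)\sim\nu$ is independent of $\xi$, then $\Pr[(y,z+\xi)\in\mathcal E]\le\frac12+11\varepsilon/\kappa$.

*Proof of Theorem 5.1(b).* Let $\delta=1/\ln\ln K$ and $\varepsilon=\kappa\delta^2$. To each head we associate
$$Q=(I+\varepsilon\Gamma)^{-1},\qquad\phi(y,w)=-\delta^{-1}\mathbf 1\{(y,Q^{-1/2}w)\notin\mathcal E\}.$$
Since $(I-Q)^{-1}\preceq2(\varepsilon\Gamma)^{-1}$, Proposition 5.2 gives
$$R(Q)\le\tfrac12\ln\ln K+\tfrac32\ln\tfrac1\varepsilon+C.$$
In particular, $Q\preceq(1-\delta')I$ for some $\delta'\in(0,\delta]$ that does not depend on the head.

Suppose that the event of Proposition 4.2 holds for $\delta'$ and that some head stores the sample with margin $\kappa$. By Lemma 5.3,
$$-64\delta\le\ln\big(\tfrac12+11\delta^2+e^{-1/\delta}\big)+\frac{R(Q)}\alpha+\delta.$$
Hence $\alpha(\ln2-89\delta)\le R(Q)$. This contradicts the assumption on $\alpha$ when $C$ and $K_0$ are large enough. ∎

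### 5.2 The Lower Bound

We plant a polytope with $m$ facets. Choose $t$ so that $\Pr[\max_kz_k\le t]=\frac12$ for $z\sim\mathcal N(0,I_m)$. Let $P^\star$ be the law of $(\operatorname{sign}(t-\max_kz_k),\,z)$, and write $L=\ln m$. The next lemma is proved in Appendix D.

**Lemma 5.4.** For large $m$, the law $P^\star$ satisfies (2) with $m$ in place of $K$, load $\alpha^\star=\frac12\log_2\frac L{40e\ln L}$, and $\Delta=2\alpha^\star L^{-10}$.

*Proof of Theorem 5.1(a).* Take $m=\lceil K-K/\ln K\rceil$. For $C$ large we have $\alpha K\le\alpha^\star m$, so it suffices to store $N=\lfloor\alpha^\star md\rfloor$ samples.

Apply Lemma 5.4, Theorem 4.5 and (3) to the score $\mathbf 1\{y(t-\max_kz_k)>0\}$. The best polytope has expected error at most $L^{-5}+o(1)$. One sample changes this error by at most $1/N$, so by McDiarmid's inequality it is at most $2L^{-5}$ with probability tending to $1$.

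To remove the errors, we use a result of Donoho and Tanner (2009). There is an absolute $c>0$ such that, if $N/d\to\beta$ with $\beta$ large, then with probability tending to $1$ every set of at most $cd/\ln\beta$ sample points is the vertex set of a face of the convex hull. A hyperplane strictly separates such a set from the other sample points.

Split the misclassified points into such sets, each with a single label. This takes at most $C\alpha^\star mL^{-4}+2\le K-m-1$ sets. The tree first tests their hyperplanes one after another, and then the $m$ facets. It has at most $K$ leaves, and a small shift of the thresholds removes any ties. ∎

## 6 Conclusion

For models built on $K$ linear forms, counting the weights at every resolution determines the best fit to random labels within $1/(2\sqrt\alpha)$. Storage capacity thereby becomes a $K$-dimensional question about the stability of the readout under Gaussian noise. For attention heads, prototypes and trees, solving that question gives $\frac12\log_2\ln K$ labels per weight to leading order.

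## 7 Future Work

We leave open the exact feasible set at bounded load. Theorem 5.1(b) is sharp for margins $\kappa\ge(\ln K)^{-o(1)}$, and we do not know whether heads with much smaller margins gain capacity from cancellations between values. It would also be useful to let $K$ grow with $d$.

## A Proof of Proposition 4.2

We use the PAC-Bayesian form of the union bound (see Catoni, 2007).

**Step 1: One Pair $(Q,\phi)$.** Let $G\in\mathbb R^{K\times d}$ have independent $\mathcal N(0,1/d)$ entries, and let $\rho$ be its law. Let $\rho_U$ be the law of $V=Q^{1/2}U+(I-Q)^{1/2}G$. Since $|Q^{1/2}U|^2=\operatorname{tr}Q$, the formula for the divergence between Gaussians gives $\mathrm{KL}(\rho_U\|\rho)=KdR(Q)$.

Set $\Lambda(V)=\ln\mathbb E_{y,x}e^{\phi(y,Vx)}$. The integral
$$\int\exp\Big(\sum_i\phi(y_i,Vx_i)-N\Lambda(V)\Big)\rho(dV)$$
has mean $1$, so it is at most $e^{\delta N/8}$ except with probability $e^{-\delta N/8}$. In that case, (1) gives for all $U$ at once
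$$\frac1N\sum_i\mathbb E_{\rho_U}\phi(y_i,Vx_i)\le\mathbb E_{\rho_U}\Lambda(V)+\frac{KdR(Q)}N+\frac\delta8.$$

Under $\rho_U$, the law of $VV^\top$ does not depend on $U$ and concentrates at $I$. Hence $\mathbb E_{\rho_U}\Lambda\to\ln\mathbb E_\nu e^\phi$. Moreover,
$$Vx_i\sim\mathcal N\Big(Q^{1/2}Ux_i,\ \tfrac{|x_i|^2}d(I-Q)\Big).$$
Except with exponentially small probability, all the ratios $|x_i|^2/d$ are so close to $1$ that $\mathbb E_{\rho_U}\phi(y_i,Vx_i)$ is within $\delta/8$ of $T_Q\phi(y_i,Ux_i)$. This proves the inequality for one pair, with tolerance $\delta/2$.

**Step 2: All Pairs.** With probability at least $1-e^{-d/2}$, the data matrix has operator norm at most $2(\sqrt N+\sqrt d)$. This bounds $\sup_U\mathbb E_{\hat P_U}|z|^2$.

The functions $T_Q\phi-\ln\mathbb E_\nu e^\phi-R(Q)/\alpha$ are uniformly bounded and $\delta^{-3/2}$-Lipschitz in $z$. By Markov's inequality, there is a ball whose complement contributes at most $\delta/8$ to the $\hat P_U$-mean of any of them. By the Arzelà–Ascoli theorem, finitely many of them are $\delta/4$-dense on this ball. Apply Step 1 to each of these. ∎

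## B Proof of Proposition 4.4

Let $H=\ln\sup h$. The map $Q\mapsto D_Q(P)$ extends continuously to the compact set $0\preceq Q\preceq I$ and is at most $H$. The function $\tilde R=\min(R_0,\alpha H)$ also extends continuously. On this set, (2) gives
$$\alpha D_Q(P)\le\tilde R(Q)+\Delta.\tag{4}$$

**Step 1: Pinning the Frame.** A *hint* is a pair $(x',Ux'+g)$, with $x'$ and $g$ fresh standard Gaussian vectors. Fix $M\ge1$. Let $\mathcal F_j$ be generated by $n$ planted samples and $j$ hints. Write $\bar U_j=\mathbb E[U\mid\mathcal F_j]$, and let $\lambda_j$ be the top eigenvalue of the covariance of $U\in\mathbb R^{Kd}$ given $\mathcal F_j$.

Let $\Phi\in\mathbb R^{K\times d}$ be a corresponding unit eigenvector. From the next hint, form $\tau=\langle\Phi x',Ux'+g\rangle$. Then $\mathbb E[\tau\mid U,\mathcal F_j]=\langle\Phi,U\rangle$, and Gaussian fourth moments give $\mathbb E[\tau^2\mid\mathcal F_j]\le6K$. Since $\tau$ is $\mathcal F_{j+1}$-measurable,
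$$\lambda_j=\mathbb E\big[\langle\Phi,U-\bar U_j\rangle\,\tau\mid\mathcal F_j\big]=\mathbb E\big[\langle\Phi,\bar U_{j+1}-\bar U_j\rangle\,\tau\mid\mathcal F_j\big].$$
Hence $\mathbb E\lambda_j^2\le6K\,\mathbb E|\bar U_{j+1}-\bar U_j|^2$. The expected squared increments of the martingale $\bar U_j$ sum to at most $|U|^2=K$. So for an independent $J$ uniform on $\{0,\dots,M-1\}$,
$$\mathbb E\lambda_J^2\le6K^2/M.\tag{5}$$
We now drop the index $J$. We write "err" for any quantity that tends to $0$, uniformly in $n$, as $d\to\infty$ and then $M\to\infty$.

Let $V$ be an $\mathcal F$-measurable frame whose row space contains that of $\bar U$. Put $O=UV^\top$, $\bar O=\bar UV^\top$ and $\bar Q=\bar O\bar O^\top$. By the definition of $\lambda$,
$$\mathbb E[|O-\bar O|^2\mid\mathcal F]\le K^2\lambda,\qquad\mathbb E[|Uw|^2\mid\mathcal F]\le K\lambda|w|^2\quad\text{for }w\in\ker V.\tag{6}$$

Let $\mathcal K(n,d)$ be the divergence of the law of the $n$ samples and $J$ hints from a reference law, averaged over $J$. Under the reference law, the samples are as in Definition 2.1 and the hints are independent with law $\mathcal N(0,I_d)\otimes\mathcal N(0,2I_K)$. By convexity, $\mathcal K(n,d)\le nH+MK$. By data processing, $\mathrm{KL}(\mathbb P_d\|\mathbb Q_d)\le\mathcal K(N,d)$.

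**Step 2: Adding Samples.** We claim that for $0\le k\le\lceil\alpha K\rceil$,
$$\mathcal K(n+k,d)-\mathcal K(n,d)\le k\,\mathbb ED_{\bar Q}(P)+\mathrm{err}.\tag{7}$$
By the chain rule, the left side equals $\mathbb E\int f\ln f$. The integral is over $k$ new samples under the reference law, and
$$f(y_1,x_1,\dots,y_k,x_k)=\mathbb E\Big[\prod_{i=1}^kh(y_i,Ux_i)\,\Big|\,\mathcal F\Big].$$

Let $\bar f$ be the average of $f$ over the components of the $x_i$ in $\ker V$. By (6), the gradient of $f$ in these components has norm at most $C_{h,k}\sqrt{K\lambda}$, where $C_{h,k}$ is the Lipschitz constant of $h^{\otimes k}$. The Gaussian Poincaré inequality gives $\int(f-\bar f)^2\le C_{h,k}^2K\lambda$. Since $f$ is bounded, (5) lets us replace $f$ by $\bar f$ at a cost err.

For fixed $U$, the average of $h(y,Ux)$ over the component of $x$ in $\ker V$ is
$$\mathbb E_g\,h\big(y,\,OVx+(I-OO^\top)^{1/2}g\big).$$
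Under the reference law, this has the same distribution as $T_{OO^\top}h$ under $\nu$. Jensen's inequality in $U$ therefore gives $\int\bar f\ln\bar f\le k\,\mathbb E[D_{OO^\top}(P)\mid\mathcal F]$. By (5), (6) and uniform continuity, we may replace $OO^\top$ by $\bar Q$. This proves (7).

**Step 3: Removing a Dimension.** We claim that
$$\mathcal K(n,d-1)-\mathcal K(n,d)\ge K\,\mathbb E\tilde R(\bar Q)-\mathrm{err}.\tag{8}$$
Given $U$, draw $u$ uniformly from the unit sphere of $\ker U$, independently of the observations. Then $u$ is uniform on the sphere of $\mathbb R^d$. Given $u$, the observations are those of the model in dimension $d-1$ on $u^\perp$, together with independent Gaussian components along $u$. Their conditional divergence from the reference law is thus $\mathcal K(n,d-1)$. So the left side of (8) is the mutual information between $u$ and $\mathcal F$.

Let $\omega$ be the law of $\sqrt d\,Vu$ given $\mathcal F$. Let $\omega'$ be the law of the first $K$ coordinates of a uniform vector of norm $\sqrt d$. By data processing, the mutual information is at least $\mathbb E\,\mathrm{KL}(\omega\|\omega')$.

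We have $\omega'\to\mathcal N(0,I)$. Write $u$ as a normalized Gaussian vector in $\ker U$. Given $U$ and $\mathcal F$, the law of $\sqrt d\,Vu$ is then uniformly within $o(1)$ of $\mathcal N(0,I-O^\top O)$ in the bounded-Lipschitz metric. By (5) and (6), the expected distance from $\omega$ to $\mathcal N(0,I-\bar O^\top\bar O)$ is err. Finally,
$$\mathrm{KL}\big(\mathcal N(0,I-\bar O^\top\bar O)\,\|\,\mathcal N(0,I)\big)=KR_0(\bar Q)\ge K\tilde R(\bar Q).$$

The divergence is jointly lower semicontinuous under weak convergence, $\tilde R$ is continuous, and $\bar O$ lies in a compact set. So for each $\varepsilon>0$, we have $\mathrm{KL}(\omega\|\omega')\ge K\tilde R(\bar Q)-\varepsilon$ whenever both distances are below some threshold independent of $\bar O$. The opposite event has probability err, and $\tilde R$ is bounded. This proves (8).

**Step 4: Conclusion.** Let $k_1,k_2,\dots$ be independent, with values in $\{\lfloor\alpha K\rfloor,\lceil\alpha K\rceil\}$ and mean $\alpha K$. Set $n_d=k_1+\dots+k_d$. Apply (7) and (8) at $n=n_{d-1}$, where they involve the same $\bar Q$, which is independent of $k_d$. By (4),
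$$\mathbb E\,\mathcal K(n_d,d)-\mathbb E\,\mathcal K(n_{d-1},d-1)\le K\,\mathbb E\big[\alpha D_{\bar Q}(P)-\tilde R(\bar Q)\big]+\mathrm{err}\le K\Delta+\mathrm{err}.$$
One sample changes $\mathcal K$ by at most $H$, so $\mathcal K(N,d)=\mathbb E\,\mathcal K(n_d,d)+O(\sqrt d)$. Sum over $d$, divide by $d$, and let $d\to\infty$ and then $M\to\infty$. ∎

## C Stability of Softmax

### C.1 Proof of Proposition 5.2

Let $n=K-1$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $e_K=0$ and $e_{kl}=e_k-e_l$. Then
$$\nabla p_k=A^\top\sum_lp_kp_l\,e_{kl}.$$
For now, fix $0\preceq\Gamma_0\preceq I$ and $Z\sim\mathcal N(0,I+(1+\varepsilon)\Gamma_0)$. Define
$$a_{kl}=\mathbb E[p_k(Z)p_l(Z)]>0,\qquad\mathcal L=\sum_{k<l}a_{kl}\,e_{kl}e_{kl}^\top.$$
For $k\le n$, we have $\mathcal Le_k=\sum_la_{kl}e_{kl}$, and hence $\mathbb E\nabla p_k(Z)=A^\top\mathcal Le_k$.

**Step 1: Choosing the Shape.** We adapt the minimal surface area position (Petty, 1961; see also Ball, 1991). The function
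$$\ln\det B-\frac n\varepsilon\sum_{k<l}a_{kl}|Be_{kl}|$$
is strictly concave on positive definite matrices. It tends to $-\infty$ at the boundary and at infinity. It thus has a unique maximizer $B$, which depends continuously on $(a_{kl})$.

The function depends only on $B^\top B$, so $B$ also maximizes it among all matrices of positive determinant. Differentiating along $(I+sX)B$ for arbitrary $X$ gives
$$\sum_{k<l}a_{kl}\frac{(Be_{kl})(Be_{kl})^\top}{|Be_{kl}|}=\frac\varepsilon nI,\qquad\text{hence}\qquad\sum_{k<l}a_{kl}|Be_{kl}|=\varepsilon.\tag{9}$$

**Step 2: Counting Spanning Trees.** For a set $T$ of $n$ pairs, let $E_T$ have columns $e_{kl}$ for $kl\in T$, and let $a_T=\prod_{kl\in T}a_{kl}$. Then $|\det E_T|$ equals $1$ if $T$ is a spanning tree, and $0$ otherwise. Apply the Cauchy–Binet formula to (9), then Hadamard's inequality, then Cauchy–Binet again:
$$\Big(\frac\varepsilon n\Big)^n=\sum_Ta_T\frac{\det(BE_T)^2}{\prod_{kl\in T}|Be_{kl}|}\le\det B\sum_Ta_T|\det E_T|=\det B\,\det\mathcal L.\tag{10}$$

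**Step 3: Integration by Parts.** Let $\bar p_k=\mathbb Ep_k(Z)$. Tilting the law of $Z$ by $p_k/\bar p_k$ produces a divergence of at most $\ln(1/\bar p_k)$. It therefore shifts the whitened mean by at most $\sqrt{2\ln(1/\bar p_k)}$. Since $\operatorname{Cov}Z\succeq I$, Gaussian integration by parts gives
$$|A^\top\mathcal Le_k|=|\mathbb E\nabla p_k(Z)|\le\bar p_k\sqrt{2\ln(1/\bar p_k)}.$$
By Jensen's inequality, these bounds sum to at most $\sqrt{2\ln K}$. By (9), $\sum_{k\le n}|B\mathcal Le_k|\le2\varepsilon$.

Hadamard's inequality for $\mathcal L(AA^\top+B^2)\mathcal L$ and the AM–GM inequality now yield
$$\det\mathcal L\,\det(AA^\top+B^2)^{1/2}\le\prod_{k\le n}\big(|A^\top\mathcal Le_k|+|B\mathcal Le_k|\big)\le\Big(\frac{\sqrt{2\ln K}+2\varepsilon}n\Big)^n.\tag{11}$$

**Step 4: Conclusion.** Let $\Gamma=(I+A^\top B^{-2}A)^{-1}$. Then $0\prec\Gamma\preceq I$ and $A\Gamma A^\top\preceq B^2$. Dividing (11) by (10) gives
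$$\det\Gamma^{-1/2}=\frac{\det(AA^\top+B^2)^{1/2}}{\det B}\le\Big(2+\frac{\sqrt{2\ln K}}\varepsilon\Big)^n.$$
Moreover,
$$\sum_k\mathbb E|\Gamma^{1/2}\nabla p_k(Z)|\le\sum_{k\ne l}a_{kl}|Be_{kl}|=2\varepsilon.$$
The map $\Gamma_0\mapsto\Gamma$ is continuous on the compact convex set $\{0\preceq\Gamma_0\preceq I\}$. Brouwer's theorem gives a fixed point, which proves the proposition. ∎

### C.2 Proof of Lemma 5.3

Let $\zeta,\zeta'\sim\mathcal N(0,\Gamma)$ be independent of each other and of everything else. Define
$$G_{k,s}(w)=\Pr[p_k(w+\zeta)>s],\qquad q_k(w)=\int_0^1\mathbf 1\{G_{k,s}(w)\ge\tfrac34\}\,ds.$$
Thus $q_k(w)$ is the lower quartile of $p_k(w+\zeta)$. Let $r(w)=1-\sum_kq_k(w)$, and set
$$\mathcal E=\{(y,w):\ y\langle v,q(w)\rangle+r(w)\ge\kappa/2\}.$$

**First Property.** Fix $z$, and let $\beta_{k,s}=\Pr[p_k(z+\xi+\zeta)>s]$. Note that $\sum_k\int_0^1\beta_{k,s}\,ds=1$.

Since $p_k$ is log-concave, the set $\{p_k>s\}$ is convex. For $s\ge p_k(z)$ it excludes $z$, so $\beta_{k,s}\le\frac12$ by the symmetry of $\xi+\zeta$.

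After whitening, $\xi$ and $\xi+\zeta$ have squared correlation $\varepsilon/(1+\varepsilon)$ in each coordinate. The Hermite expansion then shows that $G_{k,s}(z+\xi)$ has variance at most $\varepsilon\beta_{k,s}$. Its mean is $\beta_{k,s}$, so Chebyshev's inequality gives
$$\Pr[G_{k,s}(z+\xi)\ge\tfrac34]\le16\varepsilon\beta_{k,s}\qquad\text{for }s\ge p_k(z).$$
Integrating over these $s$ and summing over $k$, we find that $S=\sum_k(q_k(z+\xi)-p_k(z))_+$ has mean at most $16\varepsilon$.

Now $\|p(z)-q(z+\xi)\|_1=r(z+\xi)+2S$. If $y\langle v,p(z)\rangle\ge\kappa$, it follows that $(y,z+\xi)\in\mathcal E$ whenever $S\le\kappa/4$. Markov's inequality gives the first property.

**Second Property.** For $G\in[0,1]$ and $\iota\in\{0,1\}$, we have $|\mathbf 1\{G\ge\frac34\}-\iota|\le4|G-\iota|$. Take $G=G_{k,s}(w)$ and $\iota=\mathbf 1\{p_k(w+\zeta')>s\}$. Integrating over $s$, summing over $k$ and averaging over $\zeta'$ gives
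$$|r(w)|\le4\sum_k\mathbb E\,|p_k(w+\zeta)-p_k(w+\zeta')|.$$

Let $w=z+\xi$ with $z\sim\mathcal N(0,I)$, and consider the path $w+\zeta\cos\theta+\zeta'\sin\theta$ for $0\le\theta\le\pi/2$. At each $\theta$, the position has the law of $Z$, and the velocity is an independent $\mathcal N(0,\Gamma)$ vector. By Proposition 5.2,
$$\mathbb E|r(w)|\le4\sqrt{\pi/2}\,\sum_k\mathbb E|\Gamma^{1/2}\nabla p_k(Z)|\le11\varepsilon.$$
Both $(1,w)$ and $(-1,w)$ lie in $\mathcal E$ only if $r(w)\ge\kappa/2$, which has probability at most $22\varepsilon/\kappa$. Since $y$ is uniform and independent of $w$, the second property follows. ∎

## D Proof of Lemma 5.4

Let $z,z'\sim\mathcal N(0,I_m)$ be jointly Gaussian with cross-covariance $Q$. Let $\Psi(Q)$ be the probability that all $2m$ coordinates are at most $t$. The density $h$ of $P^\star$ equals $2$ at the correct label and $0$ at the other. Since the labels are balanced, Jensen's inequality gives
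$$D_Q(P^\star)\le\ln\mathbb E_\nu(T_Qh)^2=\ln\big(4\Psi(Q)\big).$$
Gaussian tail estimates give $L\le t^2\le2L$ and $e^{-t^2}\le CL/m^2$ for large $m$.

**Step 1: Removing the Off-Diagonal Entries.** Since $Q^2\preceq Q$, we have $\sum_{l\ne k}Q_{kl}^2\le Q_{kk}-Q_{kk}^2\le\frac14$. The normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1) gives
$$\Psi(Q)-\Psi(\operatorname{diag}Q)\le\frac1{2\pi}\sum_{k\ne l}\frac{|Q_{kl}|}{\sqrt{1-Q_{kl}^2}}\exp\Big(-\frac{t^2}{1+|Q_{kl}|}\Big).$$
The terms with $|Q_{kl}|\le1/L$ contribute at most $CLm^{-1/2}$, because $\sum_{k\ne l}|Q_{kl}|\le m^{3/2}$. There are at most $mL^2$ other terms. Each is at most $CLm^{-4/3}$, because $|Q_{kl}|\le\frac12$. So for large $m$,
$$4\Psi(Q)\le4\Psi(\operatorname{diag}Q)+m^{-1/4}.$$

**Step 2: The Diagonal Case.** Let $\beta=\Pr[z_1>t]$, so that $(1-\beta)^m=\frac12$. Let $\theta_k=\Pr[z'_k>t\mid z_k>t]$. By Bernoulli's inequality,
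$$\Psi(\operatorname{diag}Q)=\prod_k\big(1-(2-\theta_k)\beta\big)\le\prod_k(1-\beta)^{2-\theta_k}.$$
Therefore
$$D_Q(P^\star)\le\frac{\ln2}m\sum_k\theta_k+m^{-1/4}.\tag{12}$$
Since $s\mapsto e^{s^2/2}\Pr[z_1>s]$ is decreasing, we also have
$$\theta_k\le\frac{\Pr[z_k+z_k'>2t]}\beta\le e^{-t^2(1-Q_{kk})/4}.$$

**Step 3: Conclusion.** The function $\psi(q)=-\frac12(\ln(1-q)+q)$ is convex and nonnegative. Hence
$$R_0(Q)=\frac1m\operatorname{tr}\psi(Q)\ge\frac1m\sum_k\psi(Q_{kk}).$$
If $1-Q_{kk}\ge40(\ln L)/L$, then $\theta_k\le L^{-10}$. Otherwise, $\psi(Q_{kk})\ge\alpha^\star\ln2$. In both cases,
$$\alpha^\star\theta_k\ln2\le\psi(Q_{kk})+\alpha^\star L^{-10}.$$
Substituting in (12) gives $\alpha^\star D_Q(P^\star)\le R_0(Q)+2\alpha^\star L^{-10}$ for large $m$. ∎
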